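\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand\K{\mathbf{K}}
\newcommand\E{\mathbf{E}}
\newcommand\R{\mathbb{R}}
\newcommand\A{\mathcal{A}}
\newcommand\tr{\operatorname{tr}}
\newcommand\dist{\operatorname{dist}}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dff}{Definition}

\begin{document}
\title{On the Kolmogorov Complexity of Robust Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove matching upper and lower bounds on the Kolmogorov complexity of the simplest binary classifier that is correct on a ball around every point of a random sample, for radii below half the typical distance between points. For Gaussian points with any covariance, each point of the smaller class costs twice a value of Shannon's rate-distortion function, up to an explicit shift of the radius and the complexity of the parameters. A similar formula holds for Lipschitz regression. For a growing but subexponential number of long strings from a finite mixture of i.i.d.\ sources, at radius proportional to the length, we obtain a single-letter formula. For these distributions, the results give the exact form of the law of robustness.
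\end{abstract}

\section{Introduction}
This paper determines how many bits it takes to fit a random sample robustly. Epstein \cite{Eps22} asked how simple a classifier consistent with a labeled sample can be. For conditionally independent labels, he showed that the expected complexity is the conditional entropy of the labels, up to the complexity of the distribution and a logarithmic term. Such a classifier may change its answer when a point is moved slightly. We ask the same question when the answer must be correct within distance $r$ of each sample point. Let $\Gamma_r(x,y)$ be the least Kolmogorov complexity $\K$ of a classifier that achieves this on the points $x=(x_1,\dots,x_n)$ with labels $y$.

The law of robustness of Bubeck and Sellke \cite{BS23} uses isoperimetry to show that this is expensive in high dimension. We find the exact cost. Isoperimetry does not give it, and for anisotropic data the isoperimetric constant does not even give its order of magnitude.

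Let $\Sigma$ be a rational covariance matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. For $0\le r<\sqrt{\tr\Sigma/2}$, define $\theta=\theta(r)\in(0,\lambda_1]$ and $\Phi(r)$ by
\[
\sum_j(\lambda_j-\theta)^+=2r^2,\qquad \Phi(r)=\sum_j\log^+\frac{\lambda_j}{\theta}.
\]
Put $\Phi(r)=0$ for $r<0$. Thus $\Phi(r)$ is twice the rate-distortion function of $N(0,\Sigma)$ at squared error $\tr\Sigma-2r^2$. The error terms are a rational $\Delta\ge C\sqrt{\lambda_1\log n}$, where $C$ is an absolute constant, and $\varepsilon_g=\sqrt{\tr\Sigma/g}$.\\

\noindent\textbf{Theorem.} {\itshape
\begin{enumerate}
\item Let the points be independent with law $N(0,\Sigma)$, and let $r>0$ be rational with $2(r+3\Delta)^2<\tr\Sigma$. With probability at least $1-1/n$, every labeling whose smaller class has $m\ge1$ points satisfies
\[
m\,\Phi(r-\Delta-\varepsilon_m)\le\Gamma_r(x,y)\le m\,\Phi(r+3\Delta)+\K(\Sigma,r,\Delta)+O(\log n).
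\]
\item Take the same points and a fixed list of rational labels $v_1\le\dots\le v_n$. Let $r_1\ge\dots\ge r_m$ be the positive numbers among the $(v_{n+1-i}-v_i)/2$, and assume $m\ge1$ and $2(r_1+\Delta)^2<\tr\Sigma$. With probability at least $1-1/n$, for every assignment of the labels and every $g\ge1$, the simplest $1$-Lipschitz function fitting them within $\Delta$ has complexity between
\[
\sum_{i=g}^m\Phi(r_i-2\Delta-\varepsilon_g)\quad\text{and}\quad\sum_{i=1}^m\Phi(r_i+\Delta)+\K(\Sigma,v,\Delta)+O(1).
\]
\item Let the points be strings of length $d$ from a fixed finite mixture of rational i.i.d.\ sources, with an additive metric. Let $n\to\infty$, $\log n=o(d)$ and $r/d\to\rho>0$, with $2\rho$ below the expected distance per letter between points of different labels. Then $\Gamma_r/(nd)$ is given, up to $o(1)$ in probability, by the formula of Definition~\ref{dff:R}. For uniform bits and Hamming distance, where $\rho<1/4$, this reads
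\[
\Gamma_r(x,y)=md\left(1-h(\tfrac12-2\rho)\right)+o(nd),
\]
where $m$ is the size of the smaller class and $h$ is the binary entropy.
\end{enumerate}}

The conditional entropy of the labels does not appear. For a single source, labels computed by a very simple concept cost as much as coin flips.

As an example, take $\Sigma=I/d$ and balanced labels $\pm1$, with $n\to\infty$ and $\log n=o(d)$. For fixed rational $L>\sqrt2$, an $L$-Lipschitz fit with error $L\Delta\to0$ costs
\[
(1+o(1))\,\frac{nd}{2}\,\log\frac{L^2}{L^2-2}\quad\text{bits}.
\]
The isoperimetric lower bound has order $nd/L^2$. As a second example, take $\Sigma$ diagonal with $\lambda_j=1/\lceil\sqrt j\rceil$, balanced labels, $4r^2\sim\tr\Sigma$, $n\to\infty$ and $\log n=o(\sqrt d)$. The isoperimetric constant gives a lower bound of order $nr^2/\lambda_1=\Theta(n\sqrt d)$. The true cost is $\Theta(nd)$.

The upper bounds compress each point separately. The lower bounds show that no joint description of the sample does better. A robust classifier defines two distant sets, and the extremal sets for isoperimetry are opposite half-spaces. These cannot hold the two classes, because every large part of a random sample has nearly the mean of the source. What is needed is an inequality of Blaschke--Santal\'o type for centered measures. For Gaussians one is known. For arbitrary finite alphabets and metrics we derive one from a coupling that reads two strings in opposite directions (Theorem~\ref{thr:cross}).

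\section{Related Work}
Bubeck, Li and Nagaraj \cite{BLN21} conjectured a tradeoff between the size and the Lipschitz constant of an interpolating network. Bubeck and Sellke \cite{BS23} proved a lower bound for all finite or smoothly parametrized classes with bounded weights. Their theorem covers mixtures of isoperimetric distributions and any fit below the noise level. For spherical data they match it up to logarithmic factors. We treat fewer distributions, but we need no label noise and our bounds agree in the leading term. A lower bound without isoperimetry is in \cite{WHZ23}. Particular architectures are studied in \cite{Doh21,EYS25}. The space needed to recognize points near a stored set is studied in \cite{GPSS17}.

The closest work in information theory concerns identification from compressed data \cite{AYZ97}. There one point is compressed, and the decoder must certify that it is far from an uncompressed query. Ingber and Weissman \cite{IW13} expressed the optimal rate through a transport distance. Their formula is the case of Definition~\ref{dff:R} with two types, one of which has a constant $Q_c$. The function $\Phi$ appears as the Gaussian identification rate, in \cite{ICW15} for white sources and with water-filling in \cite{WWF18}. Their lower bounds concern one separately compressed point, so they do not apply to a classifier, which may describe all points of both classes jointly.

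Our Gaussian lower bound rests on Fathi's transport form of the Blaschke--Santal\'o inequality \cite{Fat18}. Coupling two strings letter by letter in the same order is Marton's method \cite{Mar86}. Running one process backwards is the idea behind the proof of Fathi's inequality by Courtade, Fathi and Mikulincer \cite{CFM24}. Products of kernels used in different orders by two parties also occur as wirings of no-signaling boxes \cite{BG15}.

\subsection*{Algorithmic Information Theory}
Bounds on the simplest consistent classifier appear in \cite{Eps21,Eps22}, and on the simplest consistent regression function in \cite{Eps23}. The generalization error of the shortest consistent program is studied in \cite{MS23}. We follow the plan of \cite{Eps22} for upper bounds: show that a random hypothesis fits with probability $2^{-s}$, and deduce that one of complexity about $s$ fits. Lemma~\ref{lmm:list} is a version of the random list argument used in \cite{Eps22,MS23}. The problem of allowing a few errors is raised in \cite{Eps22}. Theorem~\ref{thr:gauss} answers it for robust classifiers of Gaussian points.

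\section{Conventions}
Logarithms are binary, $t^+=\max\{t,0\}$, $\log^+t=(\log t)^+$, and $n\ge2$. The Euclidean norm is $|\cdot|$, and $D(\mu\|\nu)$ is relative entropy in bits. For a computable function $f$, $\K(f)$ is the length of its shortest program on a universal prefix-free machine. At most $2^s$ functions have $\K(f)\le s$. The lower bounds use nothing else about $\K$, so they hold for any description language fixed before the sample is drawn.

A classifier is a total computable function into $\{0,1\}$, defined on strings of length $d$ or on the rational points of $\R^d$. It is \emph{$r$-robust} at a labeled point if it outputs the label on all inputs within distance $r$ of the point. We write $\Gamma^e_r(x,y)$ for the least complexity of a classifier that is $r$-robust at all but at most $e$ sample points, and $\Gamma_r=\Gamma_r^0$. For real labels, $\Lambda_\Delta(x,y)$ is the least complexity of a computable $1$-Lipschitz $f:\R^d\to\R$ with $|f(x_\ell)-y_\ell|<\Delta$ for all $\ell$.

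Let the points be independent, and let $F$ be an event of positive probability. Take disjoint sets $I$ of indices such that the points in each $I$ have a common law $\mu_I$. Let $\nu_I$ be the average over $\ell\in I$ of the law of $x_\ell$ given $F$. Then
\begin{equation}\label{eq:cond}
-\log\Pr[F]\ge\sum_I|I|\,D(\nu_I\|\mu_I).
\end{equation}
Indeed, the left side is the relative entropy of the conditioned sample, and relative entropy with respect to a product measure is superadditive and convex \cite{Csi84}.

Besides the inequalities of Hoeffding and McDiarmid, we use three facts about a standard Gaussian vector $\xi$, with law $\gamma$.
\begin{itemize}
\item If $f$ is $L$-Lipschitz, then $\Pr[f(\xi)>\E f(\xi)+t]\le e^{-t^2/2L^2}$ \cite[Theorem 5.6]{BLM13}.
\item (Hanson--Wright \cite{RV13}.) With probability at least $1-2e^{-t}$, the form $\xi^TM\xi$ is within $O(\|M\|_F\sqrt t+\|M\|t)$ of its mean.
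\item (Fathi \cite{Fat18}.) If $\mu$ has mean zero, then for every $\nu$,
\begin{equation}\label{eq:fathi}
W_2(\mu,\nu)^2\le2\ln2\,\big(D(\mu\|\gamma)+D(\nu\|\gamma)\big),
\end{equation}
where $W_2^2$ is the least expected squared distance over all couplings.
\end{itemize}

Finally, $\A$ is a finite alphabet with a rational metric $\delta\le1$, and $\dist(x,x')=\sum_j\delta(x_j,x'_j)$ on $\A^d$. For distributions $Q,Q'$ on $\A$, $W(Q,Q')$ is the least expected value of $\delta$ over their couplings. By Kantorovich duality there is a $1$-Lipschitz $\varphi_{Q,Q'}:\A\to[-1,1]$ with mean $W(Q,Q')/2$ under $Q$ and mean $-W(Q,Q')/2$ under $Q'$.

\section{Results}
We begin with the coupling behind the lower bound for strings. Its point is that the two conditional distributions at each coordinate are independent. This fails when both strings are read in the same direction.

\begin{thr}\label{thr:cross}
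Let $X\sim\mu$ and $X'\sim\nu$ be independent elements of $\A^d$. Let $Q_j$ be the law of $X_j$ given $X_{<j}$, and let $Q'_j$ be the law of $X'_j$ given $X'_{>j}$. Then $\mu$ and $\nu$ have a coupling with expected distance $\sum_j\E\,W(Q_j,Q'_j)$.
\end{thr}
\begin{proof}
Define conditional laws arbitrarily on conditions of probability zero. Let $\kappa_j(\cdot,\cdot\,|\,x_{<j},x'_{>j})$ be an optimal coupling of $\mu(\cdot|x_{<j})$ and $\nu(\cdot|x'_{>j})$, and put
\[
\kappa(x,x')=\prod_{j=1}^d\kappa_j(x_j,x'_j\,|\,x_{<j},x'_{>j}).
\]
The letter $x'_1$ occurs only in the first factor. Summing over it turns that factor into $\mu(x_1)$. After this, $x'_2$ occurs only in the second factor, and summing over it gives $\mu(x_2|x_1)$. Continuing, $\sum_{x'}\kappa(x,x')=\mu(x)$. Summing over $x_d,x_{d-1},\dots,x_1$ in that order gives $\sum_x\kappa(x,x')=\nu(x')$. So $\kappa$ is a coupling.

Now fix $j$, and sum only over $x'_1,\dots,x'_{j-1}$ and $x_d,\dots,x_{j+1}$. The result is
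\[
\mu(x_{<j})\,\nu(x'_{>j})\,\kappa_j(x_j,x'_j\,|\,x_{<j},x'_{>j}).
\]
Hence coordinate $j$ contributes $\E\,W(Q_j,Q'_j)$ to the expected distance.
\end{proof}

The next lemma turns random hypotheses into simple ones. A \emph{task} $p$ is a finite description of a computable distribution of the points $x$, a finite set $\mathcal Y$ of labelings, an effective list of hypotheses, and a relation ``$f$ fits $(x,y)$'' that is effectively open in $x$.

\begin{lmm}\label{lmm:list}
Let $S$ be any probability measure on the hypotheses, and let $s\ge0$ and $t\ge2$ be integers. Suppose that with probability at least $1-1/t$, we have $S\{f:f\text{ fits }(x,y)\}\ge2^{-s}$ for all $y\in\mathcal Y$. Then with probability at least $1-3/t$, every $y\in\mathcal Y$ is fitted by some $f$ with
\[
\K(f)\le s+\log\lceil\ln(t|\mathcal Y|)\rceil+\K(p,s,t)+O(1).
\]
\end{lmm}
\begin{proof}
Draw a list of $2^s\lceil\ln(t|\mathcal Y|)\rceil$ hypotheses independently from $S$. For each $x$ as in the assumption, the list misses some labeling with probability at most $1/t$. So some list fits all labelings with probability at least $1-2/t$ over $x$. This probability is lower semicomputable from $p$ and the list. A search therefore finds a list of this size for which it exceeds $1-3/t$. A member is described by its index.
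\end{proof}

\subsection*{Strings}
Fix finitely many rational distributions $P_z$ on $\A$. The points are independent, and the letters of $x_\ell$ are i.i.d.\ with law $P_{z_\ell}$. The sequence $z_1,\dots,z_n$ is arbitrary, so mixtures are covered by conditioning on it. The \emph{type} of a labeled point is $c=(z_\ell,y_\ell)$, and we write $P_c=P_{z_\ell}$.

Fix a set $\mathcal C$ of allowed types, in which every source and both labels occur. A labeling $y$ is \emph{admissible} if it uses only these types, and $\pi^y$ is its vector of type frequencies. Two types are \emph{opposed} if their labels differ. Let $2\rho^*$ be the minimum over opposed $c,c'\in\mathcal C$ of the expected distance between independent letters drawn from $P_c$ and $P_{c'}$.

\begin{dff}\label{dff:R}
A scheme consists of a random variable $T$ and random distributions $Q_c$ on $\A$, for $c\in\mathcal C$, all taking finitely many values. Given $T$, the $Q_c$ must be independent with $\E[Q_c|T]=P_c$. The scheme is $\rho$-separating if $\E\,W(Q_c,Q_{c'})\ge2\rho$ for all opposed $c,c'$. Put $I_c=\E\,D(Q_c\|P_c)$ and
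\[
R(\pi,\rho)=\inf\Big\{\sum_c\pi_cI_c:\text{ the scheme is $\rho$-separating}\Big\}.
\]
\end{dff}

Always $I_c\le\log|\A|$, so $R$ is Lipschitz in $\pi$. Taking each $Q_c$ to be the point mass at a letter drawn from $P_c$ gives a $\rho^*$-separating scheme. Mixing schemes through $T$ shows that $R$ is convex in $\rho$. Hence $R(\pi,\cdot)$ is Lipschitz near each $\rho\in(0,\rho^*)$, uniformly in $\pi$.

\begin{thr}\label{thr:strings}
Let $n\to\infty$ and $\log n=o(d)$, and let the integer $r$ satisfy $r/d\to\rho\in(0,\rho^*)$. Then, in probability,
\[
\max_{y\ \mathrm{admissible}}\left|\frac{\Gamma_r(x,y)}{nd}-R(\pi^y,\rho)\right|\to0 .
\]
\end{thr}
\begin{proof}
Fix $\epsilon>0$.

\emph{Upper bound.} By continuity and compactness, there are $\rho'>\rho$ and finitely many $\rho'$-separating schemes such that, for each $\pi$, one of them has $\sum_c\pi_cI_c\le R(\pi,\rho)+\epsilon$. Fix a frequency vector $\pi$ and its scheme. Let $\mathcal Y$ be the set of admissible labelings with these frequencies.

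Define a random classifier as follows. Draw $T_1,\dots,T_d$ independently with the law of $T$. For each point $\ell$, of type $c$, and each coordinate $j$, independently draw $Q_{\ell j}$ from the law of $Q_c$ given $T=T_j$. For $\ell$ of label $1$ and $\ell'$ of label $0$, put
\[
F_{\ell\ell'}(w)=\sum_j\varphi_{Q_{\ell j},Q_{\ell'j}}(w_j).
\]
The classifier outputs $1$ on $w$ when some $\ell$ has $F_{\ell\ell'}(w)>0$ for all $\ell'$. Its law $S$ is the same for all $y\in\mathcal Y$. Each $F_{\ell\ell'}$ is $1$-Lipschitz, so the classifier is $r$-robust on the sample if
\begin{equation}\label{eq:sep}
F_{\ell\ell'}(x_\ell)>r\quad\text{and}\quad F_{\ell\ell'}(x_{\ell'})<-r\qquad\text{for all such }\ell,\ell'.
\end{equation}

Now tilt the experiment, multiplying the probability of each value of $Q_{\ell j}$ by $Q_{\ell j}(x_{\ell j})/P_c(x_{\ell j})$. This gives a probability measure because $\E[Q_c|T]=P_c$. Draw such variables for every point and every type allowed for it. When $x$ is random too, the coordinates $j$ are i.i.d., the $T_j$ and $Q_{\ell j}$ of any two distinct points have their original joint law, and $x_{\ell j}$ has law $Q_{\ell j}$ given these variables. So the two sums in (\ref{eq:sep}) have means at least $\rho'd$ and at most $-\rho'd$. Also $\sum_j\log(Q_{\ell j}(x_{\ell j})/P_c(x_{\ell j}))$ has mean $dI_c$.

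Apply Hoeffding's inequality to these $O(n^2)$ sums. Except with probability $e^{-\Omega(d)}$, for all choices of types, (\ref{eq:sep}) holds and each logarithmic sum is at most $d(I_c+\epsilon)$. By Markov's inequality, this event has conditional probability at least $1/2$ for all $x$ outside a set of probability $e^{-\Omega(d)}$. Undoing the tilt, for such $x$ and every $y\in\mathcal Y$,
\[
S\{f:f\text{ is $r$-robust on }(x,y)\}\ge\tfrac12\,2^{-nd(R(\pi,\rho)+2\epsilon)}.
\]
Apply Lemma~\ref{lmm:list} with $t=n^{|\mathcal C|+1}$. Its additive terms are $O(n+\log d)=o(nd)$. A union bound over the at most $(n+1)^{|\mathcal C|}$ vectors $\pi$ gives the upper bound.

\emph{Lower bound.} Fix a small $\eta>0$. For a set $I$ of indices with a common source $P_z$, let $\hat P_{I,j}$ be the empirical distribution of their $j$th letters. Call $I$ \emph{balanced} if $\frac1d\sum_j\|\hat P_{I,j}-P_z\|_1\le\eta$. When $|I|\ge\eta n$, this average has mean $o(1)$, and changing one letter changes it by at most $2/(|I|d)$. By McDiarmid's inequality, for large $n$ the set is unbalanced with probability at most $e^{-\eta^3nd/8}$. So with probability $1-o(1)$, all of the at most $2^n$ such sets are balanced.

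Fix a classifier $f$ and an admissible $y$, and write $\pi=\pi^y$. Call a type \emph{large} if $\pi_c\ge\eta$. Let $F$ be the event that $f$ is $r$-robust on $(x,y)$ and the index set of each large type is balanced. Assume $\Pr[F]>0$. By (\ref{eq:cond}),
\begin{equation}\label{eq:low}
-\log\Pr[F]\ge n\sum_{c\text{ large}}\pi_c\,D(\nu_c\|P_c^d).
\end{equation}
For opposed large types, the supports of $\nu_c$ and $\nu_{c'}$ are at distance more than $2r-1$. Otherwise, changing one letter at a time would give a string within distance $r$ of both supports, and $f$ would take both values on it.

We build a scheme from these measures. Let $T$ be uniform on $\{1,\dots,d\}$. For each large type, independently draw $X\sim\nu_c$. Let $\tilde Q_c$ be the law of $X_T$ given $T$ and $X_{<T}$ if the label is $0$, and given $T$ and $X_{>T}$ if the label is $1$. The chain rule and Theorem~\ref{thr:cross} give
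\[
\E\,D(\tilde Q_c\|P_c)=\frac{D(\nu_c\|P_c^d)}d,\qquad
\E\,W(\tilde Q_c,\tilde Q_{c'})\ge\frac{2r-1}d\quad\text{for opposed large }c,c'.
\]

It remains to correct the means. Put $M_c=\E[\tilde Q_c|T]$, which is the $T$th marginal of $\nu_c$. It is supported within the support of $P_c$, and balancedness gives $\E\|M_c-P_c\|_1\le\eta$. Let $p_0$ be the least positive letter probability among the sources, and put $\alpha_c=\min\{1,\|M_c-P_c\|_1/p_0\}$. Then $(1-\alpha_c)M_c\le P_c$, so $P_c=(1-\alpha_c)M_c+\alpha_cM'_c$ for a distribution $M'_c$ on the support of $P_c$. Given $T$, and independently for each $c$, let $Q_c=M'_c$ with probability $\alpha_c$, and $Q_c=\tilde Q_c$ otherwise. Now $\E[Q_c|T]=P_c$. Since $\E\alpha_c\le\eta/p_0$, the expectations displayed above change by $O(\eta)$.

For a type that is not large, let $Q_c$ be the point mass at an independent letter from $P_c$. Then $\E\,W(Q_c,Q_{c'})\ge2\rho^*$ for every opposed $c'$, and $\pi_cI_c=O(\eta)$.

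This scheme is $(\rho-O(\eta)-o(1))$-separating. By (\ref{eq:low}) and the continuity of $R$,
\[
\Pr[F]\le2^{-nd(R(\pi,\rho)-O(\eta)-o(1))},
\]
uniformly in $f$ and $y$. Choose $\eta$ so that the $O(\eta)$ term is below $\epsilon/2$. The sum of this bound over all $y$, and all $f$ with $\K(f)\le nd(R(\pi^y,\rho)-\epsilon)$, tends to zero.
\end{proof}

For uniform bits the formula can be evaluated. It is optimal to describe only the smaller class.

\begin{cor}
For a single source of uniform bits, Hamming distance and $0<\rho<1/4$,
\[
R(\pi,\rho)=\min\{\pi_0,\pi_1\}\left(1-h(\tfrac12-2\rho)\right).
\]
\end{cor}
\begin{proof}
For the upper bound, let $Q_c$ be uniform for the larger class. For the smaller class, let $Q_c(1)=\frac12\pm2\rho$ with a random sign.

For the lower bound, let $a,b\in[-1,1]$ be the biases $Q_c(1)-Q_c(0)$ of the two types. Given $T$ they are independent with mean zero, so $\E\,ab=0$. Separation means $\E|a-b|\ge4\rho$. With $\psi(a)=\int_0^a\operatorname{artanh}$, we have $(I_0+I_1)\ln2=\E[\psi(a)+\psi(b)]$. Put $\tau=4\rho$, $t=\operatorname{artanh}\tau$ and $\kappa=t/\tau$. We claim that for $u,w\in[-1,1]$,
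\begin{equation}\label{eq:two}
\psi(u)+\psi(w)-t(u+w)+\kappa uw\ge-\ln\cosh t.
\end{equation}
Apply this to whichever of $\pm(a,-b)$ has $u+w=|a-b|$, and take expectations. This gives $(I_0+I_1)\ln2\ge t\tau-\ln\cosh t=\psi(\tau)$. So $I_0+I_1\ge1-h(\frac12-2\rho)$, which suffices.

To prove (\ref{eq:two}), minimize over $u$. This leaves $G(w)=\psi(w)-tw-\ln\cosh(t-\kappa w)$, with $G(0)=G(\tau)=-\ln\cosh t$. The zeros of $G'$ are the fixed points of $J=H\circ H$, where $H(w)=\tanh(t-\kappa w)$. The Schwarzian derivative of $H$ is $-2\kappa^2$, so that of $J$ is negative. Thus $(J')^{-1/2}$ is strictly convex, $J'=1$ has at most two solutions, and $G'$ has at most three zeros. They are $0$, $\tau$, and a point between them given by Rolle's theorem.

Since $G'(w)\to\pm\infty$ as $w\to\pm1$, $G$ decreases on $[-1,0]$ and increases on $[\tau,1]$. Since $G''(0)=1-t^2/\sinh^2t>0$, on $[0,\tau]$ it rises and then falls back to $G(0)$. Hence $G\ge G(0)$.
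\end{proof}

\subsection*{Gaussian Points}
From now on the points are independent with law $\gamma_\Sigma=N(0,\Sigma)$, and $\Phi$, $\theta$, $\Delta$, $\varepsilon_g$ are as in the introduction, with $C$ sufficiently large. We use coordinates in which $\Sigma$ is diagonal.

As a function of $2r^2$, $\Phi$ has the increasing derivative $1/(\theta\ln2)$. So with $\kappa^2=2/(\theta(r)\ln2)\ge1/\lambda_1$, we have $\Phi(r)\le\kappa^2r^2$ and $\Phi(r+t)\ge\Phi(r)+\kappa^2(2rt+t^2)$. For $r,t\ge0$ with $r+t$ in the domain of $\Phi$, this gives
\begin{equation}\label{eq:growth}
\sqrt{\Phi(r+t)}\ge\sqrt{\Phi(r)}+t/\sqrt{\lambda_1}.
\end{equation}
We use (\ref{eq:growth}) to absorb lower order terms into the radius. The next lemma contains both Gaussian lower bounds.

\begin{lmm}\label{lmm:low}
Fix $g\ge1$ and numbers $w_1,\dots,w_b<\sqrt{\tr\Sigma/2}$. Suppose each hypothesis $f$ is assigned Borel sets $A_a,B_a$ at distance at least $2w_a$, for $a\le b$. Say that $f$ captures $x$ if there are pairwise disjoint sets $I_1,J_1,\dots,I_b,J_b$ of $g$ indices each, such that the points of $I_a$ lie in $A_a$ and those of $J_a$ lie in $B_a$. With probability at least $1-n^{-5}$, every $f$ that captures $x$ has
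\[
\K(f)\ge g\sum_a\Phi(w_a-\Delta-\varepsilon_g).
\]
\end{lmm}
\begin{proof}
Discard each $a$ with $w_a\le\Delta+\varepsilon_g$. We may assume $1\le b\le n$. Put
\[
\rho_a=w_a-\Delta/2-\varepsilon_g,\qquad q_a(z)=\sum_j(1-\theta(\rho_a)/\lambda_j)^+z_j^2 .
\]
The mean of $q_a$ under $\gamma_\Sigma$ is $2\rho_a^2$. Call a set of $g$ points \emph{$a$-typical} if their average has norm at most $\varepsilon_g+\Delta/4$ and each of them has $\sqrt{q_a}\le\sqrt2\rho_a+\Delta/4$. As functions of standard Gaussians, the norm of the average is $\sqrt{\lambda_1/g}$-Lipschitz and $\sqrt{q_a}$ is $\sqrt{\lambda_1}$-Lipschitz. So all sets of $g$ sample points are $a$-typical for all $a$, except with probability at most
\[
n^ge^{-g\Delta^2/32\lambda_1}+n^2e^{-\Delta^2/32\lambda_1}\le n^{-6}.
\]

Fix $f$ and the index sets. Let $F$ be the event that, for all $a$, the points of $I_a$ and $J_a$ lie in their sets and are $a$-typical. Assume $\Pr[F]>0$. Fix $a$ and drop it from the notation. Let $\mu=\nu_I$ and $\nu=\nu_J$ be the measures in (\ref{eq:cond}), with means $m_\mu$ and $m_\nu$.

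Let $\theta=\theta(\rho)$, and let $\gamma'$ be the centered Gaussian with variances $\min\{\lambda_j,\theta\}$. It is the image of the standard Gaussian under a linear map of norm at most $\sqrt\theta$. Translating a measure to have mean zero does not increase its relative entropy to $\gamma'$. Applying (\ref{eq:fathi}) to the translated measures therefore gives
\[
4w^2\le W_2(\mu,\nu)^2\le|m_\mu-m_\nu|^2+2\theta\ln2\,\big(D(\mu\|\gamma')+D(\nu\|\gamma')\big).
\]
We have $\log(d\gamma_\Sigma/d\gamma')=q/(2\theta\ln2)-\Phi(\rho)/2$. Hence
\[
4w^2\le|m_\mu-m_\nu|^2+\E_\mu q+\E_\nu q+2\theta\ln2\,\big(D(\mu\|\gamma_\Sigma)+D(\nu\|\gamma_\Sigma)-\Phi(\rho)\big).
\]
By typicality, the first three terms on the right sum to at most $4(\varepsilon_g+\Delta/4)^2+4(\rho+\Delta/4)^2\le4w^2$. So $D(\mu\|\gamma_\Sigma)+D(\nu\|\gamma_\Sigma)\ge\Phi(\rho)$.

Let $s$ be the bound claimed in the lemma. By (\ref{eq:cond}) and (\ref{eq:growth}),
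\[
\Pr[F]\le2^{-g\sum_a\Phi(\rho_a)}\le2^{-s}n^{-gbC^2/4}.
\]
There are at most $2^s$ functions of complexity below $s$, and at most $n^{2gb}$ choices of index sets. The union of their events has probability at most $n^{-6}$.
\end{proof}

For the upper bound, coordinate $j$ of the point with label $v_i$ will be described up to a relative error $\sigma_{ij}$. The next lemma chooses these errors.

\begin{lmm}\label{lmm:stair}
Let $v_1\le\dots\le v_n$ with $(v_n-v_1)^2<2\tr\Sigma$. There are vectors $\sigma_1,\dots,\sigma_n\in(0,1]^d$ such that
\[
V_{ik}:=\sum_j\lambda_j(1-\sigma_{ij}\sigma_{kj})\ge\frac{(v_i-v_k)^2}2\qquad\text{for all }i,k,
\]
and such that $R_i=-\sum_j\log\sigma_{ij}$ satisfies $R_i+R_{n+1-i}=\Phi((v_{n+1-i}-v_i)/2)$ for all $i\le(n+1)/2$.
\end{lmm}
\begin{proof}
Operations on vectors are coordinatewise. Let $\omega(r)_j=\min\{1,\theta(r)/\lambda_j\}$. This is nonincreasing in $r$, with $\sum_j\lambda_j(1-\omega(r)_j)=2r^2$ and $-\sum_j\log\omega(r)_j=\Phi(r)$.

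Put $c=\lceil n/2\rceil$ and $\sigma_c=(1,\dots,1)$. Grow an interval $[a,b]$ from $[c,c]$ by alternate steps to the right and to the left, starting to the right. Choose each new vector so that $\sigma_a\sigma_b=\omega((v_b-v_a)/2)$. The vectors are then nonincreasing as the index moves away from $c$. Every interval $[i,n+1-i]$ is visited, which proves the claim about $R_i$.

Put $G(i,k)=2V_{ik}-(v_i-v_k)^2$. It vanishes at the endpoints of each visited interval. We show by induction that $G(i,k)\ge0$ for $a\le i\le c\le k\le b$. At a step to the right, $G(a,b)=G(a,b+1)=0$. So for $a\le i\le c$,
\[
G(i,b+1)-G(i,b)=2\sum_j\lambda_j(\sigma_{ij}-\sigma_{aj})(\sigma_{bj}-\sigma_{b+1,j})+2(v_i-v_a)(v_{b+1}-v_b)\ge0 .
\]
A step to the left is symmetric. Finally, if $i$ lies between $c$ and $k$, then $2V_{ik}\ge2V_{ck}\ge(v_c-v_k)^2\ge(v_i-v_k)^2$.
\end{proof}

We can now prove the formula for real labels. It pairs the $i$th smallest label with the $i$th largest.

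\begin{thr}\label{thr:lip}
Fix rationals $v_1\le\dots\le v_n$, not all equal. Put $r_i=(v_{n+1-i}-v_i)/2$, and let $m$ be the number of positive $r_i$. Assume $2(r_1+\Delta)^2<\tr\Sigma$. With probability at least $1-n^{-3}$, for every permutation $y$ of $v$ and every $1\le g\le m$,
\[
\sum_{i=g}^m\Phi(r_i-2\Delta-\varepsilon_g)\le\Lambda_\Delta(x,y)\le\sum_{i=1}^m\Phi(r_i+\Delta)+\K(\Sigma,v,\Delta)+O(1).
\]
\end{thr}
\begin{proof}
\emph{Upper bound.} Take the vectors of Lemma~\ref{lmm:stair} and put $\tau_{ij}=(1-\sigma_{ij}^2)^{1/2}$. For codewords $u=(u_1,\dots,u_n)$ in $\R^d$ and $i\ne k$, define
\[
F_{ik}(z)=\sum_j\Big(z_j^2-\frac{\sigma_{kj}}{\sigma_{ij}}(z_j-u_{ij})^2-2u_{kj}z_j+u_{ij}u_{kj}\Big).
\]
Expanding the squares shows that
\begin{equation}\label{eq:dual}
|z-z'|^2-F_{ik}(z)-F_{ki}(z')=\sum_j\sigma_{ij}\sigma_{kj}\Big(\frac{z_j-u_{ij}}{\sigma_{ij}}-\frac{z'_j-u_{kj}}{\sigma_{kj}}\Big)^2\ge0 .
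\end{equation}
Let $\beta=C_0\sqrt{\lambda_1\log n}$, where the absolute constant $C_0$ is chosen before $C$. Define the cells
\[
Z_i=\{z:F_{ik}(z)\ge V_{ik}-\beta\sqrt{V_{ik}}-\beta^2\text{ for all }k\ne i\}.
\]
If $\sqrt{V_{ik}}\ge2\beta$, the threshold is at least $(\sqrt{V_{ik}}-2\beta)^2$. So by (\ref{eq:dual}), in every case the distance between $Z_i$ and $Z_k$ is at least $\sqrt{2V_{ik}}-3\beta\ge|v_i-v_k|-3\beta$. Put
\[
f_u(z)=\min_i\big(v_i+\dist(z,Z_i)\big),
\]
with $f_u=0$ if all cells are empty. This function is $1$-Lipschitz, and on $Z_i$ it lies in $[v_i-3\beta,v_i]$.

Under the \emph{prior}, the $u_{ij}$ are independent with laws $N(0,\lambda_j\tau_{ij}^2)$. We bound from below the prior probability that each sample point lies in the cell of its label. Couple $u_i$ with a point $z\sim\gamma_\Sigma$ by
\[
u_{ij}=\sqrt{\lambda_j}\,\tau_{ij}\xi_j,\qquad z_j=\sqrt{\lambda_j}\,(\tau_{ij}\xi_j+\sigma_{ij}\zeta_j),
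\]
where $\xi,\zeta$ are independent standard Gaussians. Let $u_{kj}=\sqrt{\lambda_j}\tau_{kj}\xi'_j$ be independent of both. In coordinate $j$, write $\sigma,\tau$ for the parameters of $i$ and $\sigma',\tau'$ for those of $k$. The $j$th term of $F_{ik}(z)$ is
\[
\lambda_j\big(\tau^2\xi_j^2+2\sigma\tau\xi_j\zeta_j+\sigma(\sigma-\sigma')\zeta_j^2-\tau\tau'\xi_j\xi'_j-2\sigma\tau'\xi'_j\zeta_j\big).
\]
Its mean is $\lambda_j(1-\sigma\sigma')$, and each of $\tau^2$, $\tau'^2$ and $|\sigma-\sigma'|$ is at most $2(1-\sigma\sigma')$. So $F_{ik}(z)$ is a quadratic form with mean $V_{ik}$, Frobenius norm $O(\sqrt{\lambda_1V_{ik}})$ and operator norm $O(\lambda_1)$.

The logarithm of the density of $u_i$ given $z$, relative to the prior, is
\[
\iota_i=R_i+\frac1{2\ln2}\sum_j\big(\tau_{ij}^2(\xi_j^2-\zeta_j^2)+2\sigma_{ij}\tau_{ij}\xi_j\zeta_j\big).
\]
Since $\tau^2\le2\ln(1/\sigma)$, the form here has Frobenius norm $O(\sqrt{R_i})$ and operator norm $O(1)$. Its mean is zero, and $\iota_i=0$ when $R_i=0$. By the Hanson--Wright inequality, with probability at least $1-n^{-14}$,
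\begin{equation}\label{eq:good}
F_{ik}(z)\ge V_{ik}-\beta\sqrt{V_{ik}}-\beta^2\quad\text{and}\quad\iota_i\le R_i+O\big(\sqrt{R_i\log n}+\log n\big).
\end{equation}

For each sample point $x_\ell$ and each $i$, draw a codeword $u_i^\ell$ from the law of $u_i$ given $z=x_\ell$, independently given $x$. With probability at least $1-n^{-10}$, (\ref{eq:good}) holds for all triples $(x_\ell,u_i^\ell,u_k^{\ell'})$ with $\ell\ne\ell'$ and $i\ne k$. For all $x$ outside a set of probability $2n^{-10}$, this event has conditional probability at least $1/2$.

Fix such an $x$ and any assignment of the labels. For each $i$, select the codeword $u_i^\ell$ of the point that receives $v_i$. On the event above, every point lies in its cell. By Lemma~\ref{lmm:stair} and (\ref{eq:growth}), we also have
\[
\sum_i\iota_i\le\sum_{i=1}^m\Big(\Phi(r_i)+O\big(\sqrt{\Phi(r_i)\log n}+\log n\big)\Big)\le\sum_{i=1}^m\Phi(r_i+\Delta/2)-1 .
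\]
From $(\Sigma,v,\Delta)$ compute an integer $s$ that exceeds $\sum_{i\le m}\Phi(r_i+\Delta/2)$ by between $0$ and $2$. Changing the measure back, the prior probability that every point lies in its cell is at least $2^{-s}$.

Take as hypotheses the minima of finitely many functions $a+|z-b|$ with rational $a$ and $b$. These are $1$-Lipschitz, and they approximate every $1$-Lipschitz function uniformly on any ball. Choose a ball that contains the sample with probability at least $1-n^{-10}$. Let $S$ be the law, under the prior, of the first hypothesis within $\Delta/4$ of $f_u$ on this ball. Since $3\beta<\Delta/2$, Lemma~\ref{lmm:list} applies with $t=n^6$ and $\mathcal Y$ the set of permutations of $v$. With probability at least $1-n^{-4}$, it gives $\Lambda_\Delta(x,y)\le s+O(\log n)+\K(\Sigma,v,\Delta)+O(1)$ for all $y$. The $O(\log n)$ term is absorbed by (\ref{eq:growth}).

\emph{Lower bound.} Fix $g$. For a $1$-Lipschitz $f$ and $1\le a\le m/g$, put
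\[
A_a=\{f\le v_{ag}+\Delta\},\qquad B_a=\{f\ge v_{n+1-ag}-\Delta\}.
\]
These sets are at distance at least $2(r_{ag}-\Delta)$. If $f$ fits some permutation of $v$, then it captures $x$: sort the points by label, and let $I_a$ and $J_a$ be the $a$th groups of $g$ points from the bottom and from the top. The $r_i$ are nonincreasing, so Lemma~\ref{lmm:low} gives
\[
\K(f)\ge g\sum_{a\le m/g}\Phi(r_{ag}-2\Delta-\varepsilon_g)\ge\sum_{i=g}^m\Phi(r_i-2\Delta-\varepsilon_g).
\]
A union bound over $g$ costs probability at most $n^{-4}$.
\end{proof}

The formula for classifiers follows. Each permitted error removes the cost of one point.

\begin{thr}\label{thr:gauss}
Let $r>0$ be rational with $2(r+3\Delta)^2<\tr\Sigma$. With probability at least $1-1/n$, the following holds for every binary labeling $y$. If its smaller class has $m$ points, $0\le e<m$ and $g=m-e$, then
\[
g\,\Phi(r-\Delta-\varepsilon_g)\le\Gamma^e_r(x,y)\le g\,\Phi(r+3\Delta)+\K(\Sigma,r,\Delta)+O(\log n).
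\]
\end{thr}
\begin{proof}
Flip $e$ labels of the smaller class, and replace the two labels by $\pm(r+2\Delta)$. The sorted list $v$ has $g$ positive values $r_i$, all equal to $r+2\Delta$. There are fewer than $n$ such lists, and we apply Theorem~\ref{thr:lip} to each. Within distance $r$ of each point, the resulting function has the sign of the new label and absolute value more than $\Delta$. The classifier computes this function to accuracy $\Delta$ and outputs according to the sign.

For the lower bound, let $A$ and $B$ be the sets of points of $\R^d$ at which a classifier is $r$-robust with label $0$ and label $1$. They are at distance at least $2r$, since two intersecting open balls share a rational point. If the classifier fails at no more than $e$ sample points, then each set contains at least $g$ of them. Apply Lemma~\ref{lmm:low} with $b=1$ for each $g$. The total failure probability is at most $n^{-2}+n^{-4}\le1/n$.
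\end{proof}

\section{Discussion}
In the cases where our bounds agree to first order, a shortest robust classifier can be taken to be a list of separately compressed examples. Several cases remain open. For Gaussian points and $r=O(\sqrt{\lambda_1\log n})$, the bounds do not match, and the passage from the conditional entropy in \cite{Eps22} to $\Phi$ is not determined. We also do not determine the cost for exponentially many points. The lower bound for strings uses that there are two labels, one for each reading direction, and we do not know whether the same formula holds for three. Finally, our programs rely on exhaustive search. It would be interesting to know whether efficient classifiers, or neural networks, can attain these rates.

\begin{thebibliography}{GPSS17}
\bibitem[AYZ97]{AYZ97} R.~Ahlswede, E.-H.~Yang, and Z.~Zhang. Identification via compressed data. \emph{IEEE Transactions on Information Theory}, 43(1), 1997.
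\bibitem[BG15]{BG15} S.~Beigi and A.~Gohari. Monotone measures for non-local correlations. \emph{IEEE Transactions on Information Theory}, 61(9), 2015.
\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[BLN21]{BLN21} S.~Bubeck, Y.~Li, and D.~Nagaraj. A law of robustness for two-layers neural networks. In \emph{COLT}, 2021.
\bibitem[BS23]{BS23} S.~Bubeck and M.~Sellke. A universal law of robustness via isoperimetry. \emph{Journal of the ACM}, 70(2), 2023.
\bibitem[CFM24]{CFM24} T.~Courtade, M.~Fathi, and D.~Mikulincer. Stochastic proof of the sharp symmetrized Talagrand inequality. \emph{Comptes Rendus Math\'ematique}, 362, 2024.
\bibitem[Csi84]{Csi84} I.~Csisz\'ar. Sanov property, generalized I-projection and a conditional limit theorem. \emph{Annals of Probability}, 12(3), 1984.
\bibitem[Doh21]{Doh21} E.~Dohmatob. Fundamental tradeoffs between memorization and robustness in random features and neural tangent regimes. arXiv:2106.02630, 2021.
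\bibitem[Eps21]{Eps21} S.~Epstein. All sampling methods produce outliers. \emph{IEEE Transactions on Information Theory}, 67(11), 2021.
\bibitem[Eps22]{Eps22} S.~Epstein. On the Kolmogorov complexity of binary classifiers. arXiv:2201.12374, 2022.
\bibitem[Eps23]{Eps23} S.~Epstein. Regression and algorithmic information theory. arXiv:2304.07825, 2023.
\bibitem[EYS25]{EYS25} A.~Egosi, G.~Yehudai, and O.~Shamir. Logarithmic width suffices for robust memorization. arXiv:2502.11162, 2025.
\bibitem[Fat18]{Fat18} M.~Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. \emph{Electronic Communications in Probability}, 23, 2018.
\bibitem[GPSS17]{GPSS17} M.~Goswami, R.~Pagh, F.~Silvestri, and J.~Sivertsen. Distance sensitive Bloom filters without false negatives. In \emph{SODA}, 2017.
\bibitem[ICW15]{ICW15} A.~Ingber, T.~Courtade, and T.~Weissman. Compression for quadratic similarity queries. \emph{IEEE Transactions on Information Theory}, 61(5), 2015.
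\bibitem[IW13]{IW13} A.~Ingber and T.~Weissman. The minimal compression rate for similarity identification. arXiv:1312.2063, 2013.
\bibitem[Mar86]{Mar86} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory}, 32(3), 1986.
\bibitem[MS23]{MS23} N.~S.~Manoj and N.~Srebro. Interpolation learning with minimum description length. arXiv:2302.07263, 2023.
\bibitem[RV13]{RV13} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electronic Communications in Probability}, 18, 2013.
\bibitem[WHZ23]{WHZ23} Y.~Wu, H.~Huang, and H.~Zhang. A law of robustness beyond isoperimetry. In \emph{ICML}, 2023.
\bibitem[WWF18]{WWF18} H.~Wu, Q.~Wang, and M.~Flierl. Identification rates for block-correlated Gaussian sources. In \emph{Asilomar Conference on Signals, Systems, and Computers}, 2018.
\end{thebibliography}

\end{document}
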